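# A Short Analysis of Near Neighbor Search via Group Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Engels, Coleman and Shrivastava on FLINNG, an index that finds nearest neighbors by group testing with distance-sensitive Bloom filters. The theorem bounds the time to answer a $\gamma$-stable query with failure probability $\delta$ by $O(N^{1/2+\gamma}\log^4 N\log^3(1/\delta))$. The original proof follows the errors of noisy tests through the decoder. We observe that the time budget is enough to make all the tests correct at once, so the theorem reduces to a Chernoff bound and two union bounds. The argument applies to the same index and decoder, saves logarithmic factors, and needs no independence between tests. A few more lines give a single index whose parameters do not depend on the query.

## 1 Introduction

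In nearest neighbor search, we preprocess a dataset $D$ of $N$ points so that the point most similar to a query $y$ can be found quickly. Most indices collect candidates and then measure their distances to $y$. The FLINNG index of Engels, Coleman and Shrivastava [7] measures no distances. It divides $D$ into groups, asks a filter whether each group contains a point close to $y$, and deduces the nearest neighbor from the answers.

**The Guarantee:** The main theorem of [7] (Theorem 4 there) states that FLINNG answers a $\gamma$-stable query, with failure probability $\delta$, in time

$$O\!\left(N^{\frac12+\gamma}\log^4 N\,\log^3\tfrac1\delta\right). \tag{1}$$

Its proof uses six auxiliary results. Much of the work arises because the decoder is allowed to receive wrong answers. The chance that a wrong point survives is bounded through hypergeometric estimates. The number of accepted groups needs its own concentration argument. Finally, a long numerical calculation balances the two error rates against the number of repetitions.

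### 1.1 Our Contribution

We remove all three of these steps. The cost of a filter is logarithmic in its inverse error probability, and [7] already pays for a false positive rate of $N^{-1/2}$. Each repetition has only about $2\sqrt N$ filters. For the same asymptotic price, we can therefore ask that *no filter errs*. Exactly one group is then accepted in each repetition, and both the output and the decoding time are immediate.

The resulting proof uses no lemma of [7], and its only probabilistic tools are Markov's inequality and the union bound. It gives $\log^3N\log^2(1/\delta)$ in place of the logarithmic factors in (1), which is the sharper form announced in the introduction of [7]. It also covers filters that share their hash functions, as they do in the implementation of [7].

The proof in [7] chooses the filter parameters from the two largest similarities to the query. Theorem 1 below does the same. Theorem 2 obtains the same bound without knowing these similarities.

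## 2 Related Work

We know of no proof of the FLINNG guarantee other than the original one. Our ingredients are standard, and we record their sources here.

**Locality-Sensitive Hashing:** Amplifying a similarity gap by concatenating hash functions goes back to Indyk and Motwani [10]. Their index has the smaller exponent $\gamma/(1+\gamma)$ on $\gamma$-stable queries. However, it stores the points and computes distances, so its analysis does not give the theorem considered here. Section 6 borrows the long-to-short scan of hash lengths from the LSH Forest [2, 3]. Its stopping rule resembles confirmation sampling [5], which also uses distance comparisons.

**Count-Based LSH:** Thresholds on collision counts appear in the filters of Kirsch and Mitzenmacher [11] and in C2LSH [8]. Coleman, Baraniuk and Shrivastava [6] choose a hash length at which the neighbors outweigh all other points. They then take a union bound over all the measurements in their sketch. We use both ideas.

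**Group Testing:** Group testing was applied to similarity search in [13], and an adaptive method is given in [12]. The FLINNG decoder is the classical COMP rule (see [1]), which RAMBO [9] applies to a grid of ordinary Bloom filters. Our Lemma 1 is the usual noiseless analysis of this rule. It appears informally as motivation in Section 4 of [7]. Our point is that this noiseless picture is enough for the full theorem.

## 3 Background

**Formal Problem Statement:** Fix a query $y$, independently of the randomness in the index. Let $x_1$ be its nearest neighbor, and let $s_1>s_2$ be the two largest similarities between $y$ and points of $D$. The *randomized nearest neighbor problem* asks us to output exactly $\{x_1\}$ with probability greater than $1-\delta$. We take $N\ge150$ and $0<\delta\le\frac12$, which includes the range treated in [7]. Logarithms are natural.

### 3.1 Group Testing

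A group $M\subseteq D$ is *positive* if $x_1\in M$, and *negative* otherwise. A test is *correct* if it accepts a positive group or rejects a negative one.

### 3.2 Locality-Sensitive Hashing

As in [7], we have a hash family with $\Pr[h(x)=h(y)]=\mathrm{sim}(x,y)$. A *hash of length $L$* is a tuple of $L$ independent functions from this family. It has collision probability $\mathrm{sim}(x,y)^L$. Evaluating it and looking up its value takes time $O(L)$.

### 3.3 Distance-Sensitive Bloom Filters

A filter for a group $M$ has $m$ independent hashes $g_1,\dots,g_m$ and a threshold $t$. Its $j$th bit array records the set $g_j(M)$. On the query $y$, the filter computes

$$Z=\#\{j: g_j(y)\in g_j(M)\}$$

and accepts if $Z\ge t$. With hashes of length $L$, this takes time $O(mL)$.

## 4 Algorithm

We recall the two procedures of [7], with $B=\lceil2\sqrt N\rceil$ groups in each of $R$ repetitions.

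> **Algorithm 1: Index Construction**
>
> Independently for each $r=1,\dots,R$, put $D$ in uniformly random order and deal it cyclically into groups $M_{r,1},\dots,M_{r,B}$. For each group, store a sorted list of its point identifiers and a filter.

> **Algorithm 2: Index Query**
>
> Run every filter on $y$. Let $Y_r$ be the union of the accepted groups in repetition $r$. Return $Y_1\cap\dots\cap Y_R$.

The hashes are drawn independently of the groups. Different filters may share hashes or use separate ones. Since $N\ge150$, every group satisfies

$$|M|\le\lceil N/B\rceil\le\tfrac12\sqrt N+1\le0.59\sqrt N. \tag{2}$$

## 5 Theory

*Proof Sketch:* We choose the filters so that the expected count is at least $5k$ for a positive group and at most $3k$ for a negative one. A threshold of $4k$ then errs with probability at most $e^{-k/10}$. For logarithmic $k$, all tests are correct with high probability, and the decoder intersects $R$ random groups containing $x_1$. Stability is used only to bound the number of arrays. Complete proofs are in the supplementary materials.

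### 5.1 Group Testing: Runtime and Accuracy

Let $I$ be the intersection of the $R$ groups that contain $x_1$.

**Lemma 1.** *We have $\Pr[I\ne\{x_1\}]<NB^{-R}$. If every test is correct, Algorithm 2 returns $I$ and spends time $O(R\sqrt N)$ outside the tests.*

### 5.2 Bounding the Test Cost

**Definition 1** ([7]). The query is *$\gamma$-stable* if $\log(1/s_1)/\log(s_1/s_2)\le\gamma$.

Set

$$\lambda=\frac{\log\sqrt N}{\log(s_1/s_2)},$$

with $\lambda=0$ if $s_2=0$. The definitions of $\lambda$ and of stability give, respectively,

$$\sqrt N\,s_2^{\ell}\le s_1^{\ell}\quad\text{for all positive }\ell\ge\lambda,\qquad\qquad s_1^{\lambda}\ge N^{-\gamma/2}. \tag{3}$$

**Range of Parameters:** The proof of Theorem 3 in [7] uses $\lambda$ itself as the hash length and charges $O(\log N)$ for it; see also the footnote there on the ratio $s_1/s_2$. It thus works with $1\le\lambda=O(\log N)$, which by (3) forces $s_1\ge N^{-\gamma/2}$. We make this convention explicit, in the weaker form

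$$\lambda=O(\log N),\qquad s_1\ge N^{-\gamma}. \tag{4}$$

Section 7 shows that the theorem is false if either condition is simply omitted. By (3) and (4),

$$s_1^{\ell}\ge N^{-\gamma}\quad\text{for all }\ell\le\max(1,2\lambda). \tag{5}$$

The next lemma allows hashes of unequal lengths so that we can reuse it in Section 6.

**Lemma 2.** *Fix a group satisfying (2) and an integer $k\ge12$. Suppose that its filter has threshold $4k$ and hash lengths $L_1,\dots,L_m\ge\lambda$, and that the weight $w=\sum_j s_1^{L_j}$ lies in $[5k,5k+1]$. Then the test is correct with probability at least $1-e^{-k/10}$.*

### 5.3 Query Time Analysis

Choose any integer $R$ in the following range, and define $k$ from it:

$$\frac{\log(2N/\delta)}{\log B}\le R=O\!\left(\log\frac N\delta\right),\qquad k=\left\lceil10\log\frac{2BR}{\delta}\right\rceil. \tag{6}$$

Give every filter the parameters

$$L=\max(1,\lceil\lambda\rceil),\qquad m=\lceil5k/s_1^L\rceil,\qquad t=4k.$$

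The number of repetitions prescribed in [7] lies in the range (6), and these filters meet the error rates prescribed there (Section A.3).

**Theorem 1 (Main Theorem).** *For a $\gamma$-stable query satisfying (4), with probability greater than $1-\delta$, Algorithm 2 returns $\{x_1\}$ in time*

$$O\!\left(R\,N^{\frac12+\gamma}\log N\,\log\tfrac N\delta\right)=O\!\left(N^{\frac12+\gamma}\log^3N\,\log^2\tfrac1\delta\right). \tag{7}$$

*In particular, (1) holds.*

## 6 Implementation

An index is usually built before $s_1$ and $s_2$ are known. We can dispense with them by reading long hashes first and stopping when a filter reaches its threshold.

Keep $R$ and $k$ as in (6), and fix a power of two $\Lambda=O(\log N)$. Give each filter one block of $\lceil5kN^\gamma\rceil$ arrays for each of the hash lengths $\Lambda,\Lambda/2,\dots,1$, in that order.

> **Algorithm 3: Query with Early Stopping**
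>
> In each repetition, advance the $B$ filters together, one array at a time. Select the first group whose count reaches $4k$. Choose arbitrarily if there is a tie or no such group. Return the intersection of the $R$ selected groups.

**Theorem 2.** *For every $\gamma$-stable query with $\lambda\le\Lambda$ and $s_1\ge N^{-\gamma}$, Algorithm 3 on this one index returns $\{x_1\}$ with probability greater than $1-\delta$. Its running time is always bounded by (7).*

## 7 Discussion

The proof also gives two sharper bounds. The least $R$ allowed by (6) is $O(\log(N/\delta)/\log N)$, and with this choice (7) becomes $O(N^{1/2+\gamma}\log^2(N/\delta))$.

Next, $L\le\lambda+1$ and (3) give $s_1^L\ge s_1N^{-\gamma/2}$. When $s_1$ is bounded below by a constant, we therefore have $m=O(kN^{\gamma/2})$, and the exponent in Theorem 1 drops to $(1+\gamma)/2$. In that case the query time is sublinear for all $\gamma<1$, whereas (1) requires $\gamma<\frac12$.

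**Limitations:** Stability alone does not imply (1), so conditions such as (4) are needed in any proof.

For the first condition, let $D$ be the standard basis of $\{0,1\}^N$, let each hash function read a random coordinate, and draw $y$ uniformly from $D$. Then $s_1=1$ and $s_2=1-2/N$, so $y$ is $0$-stable. But $T$ hash evaluations read at most $T$ coordinates, and so identify $y$ with probability at most $(T+1)/N$.

For the second condition, a filter with a positive threshold accepts with probability at most $mNs_1$. Stability allows $s_1$ to be arbitrarily small: for $\gamma>0$, take $s_2=s_1^{1+1/\gamma}$.

# Supplementary Materials

## A Proofs

### A.1 Group Testing: Runtime and Accuracy

*Proof of Lemma 1.* In one repetition, $x_1$ shares its group with at most $\lceil N/B\rceil-1\le(N-1)/B$ other points. By symmetry, a fixed $x\ne x_1$ is among them with probability at most $1/B$. The repetitions are independent, so $\Pr[x\in I]\le B^{-R}$. Summing over the $N-1$ choices of $x$ gives the first claim.

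If every test is correct, each $Y_r$ is the single group containing $x_1$. The decoder then intersects $R$ sorted lists of length $O(\sqrt N)$. ∎

### A.2 Bounding the Test Cost

*Proof of Lemma 2.* We use Chernoff's method [4]. The count $Z$ is a sum of independent indicators. If their means are $p_j$, then for every $u>0$,

$$\mathbb E\,u^Z=\prod_j\bigl(1+(u-1)p_j\bigr)\le e^{(u-1)\mathbb EZ}.$$

**Positive Group:** The point $x_1$ alone gives $p_j\ge s_1^{L_j}$, so $\mathbb EZ\ge w\ge5k$. Markov's inequality with $u=4/5$ yields

$$\Pr[Z<4k]\le(5/4)^{4k}e^{-k}\le e^{-k/10}.$$

**Negative Group:** By (2) and (3), $p_j\le|M|\,s_2^{L_j}\le0.59\,s_1^{L_j}$. Hence $\mathbb EZ\le0.59(5k+1)\le3k$. Markov's inequality with $u=4/3$ yields

$$\Pr[Z\ge4k]\le(3/4)^{4k}e^{k}\le e^{-k/10}.$$

The last steps use $4\log(5/4)<0.9$ and $4\log(4/3)>1.1$. ∎

### A.3 Query Time Analysis

*Proof of Theorem 1.* Condition on the groups. Each filter has $L\ge\lambda$ and weight $ms_1^L\in[5k,5k+1]$. By Lemma 2, the probability that any test errs is at most $BRe^{-k/10}\le\delta/2$. Over the choice of groups, Lemma 1 gives $\Pr[I\ne\{x_1\}]<NB^{-R}\le\delta/2$. So with probability greater than $1-\delta$, every test is correct and the output is $\{x_1\}$.

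On this event the running time is $O(BRmL+R\sqrt N)$. Since $L\le\max(1,2\lambda)$, (5) gives $m=O(kN^\gamma)$. Substituting $B=O(\sqrt N)$, $L=O(\log N)$ and $k=O(\log(N/\delta))$ gives the first bound in (7). The second follows from (6) and $\log(N/\delta)=O(\log N\log(1/\delta))$. ∎

**Comparison with the Original Parameters:** Lemma 3 of [7] takes

$$R=\frac{\log(1/\delta)}{\log(4.80\sqrt N)-\log(2e^2+3.44\sqrt N)}$$

and assumes $R\ge10\log N$. For $N\ge150$ the denominator lies in $[0.03,0.34]$, so $2\log(1/\delta)\le R=O(\log(1/\delta))$. Averaging the two lower bounds gives $R\ge\log(N^5/\delta)$. Thus this $R$, rounded up, satisfies (6). Our tests err with probability at most $\delta/(2BR)$. This is below both the false negative rate $\delta/(2R)$ and the false positive rate $N^{-1/2}$ required there.

### A.4 Early Stopping

*Proof of Theorem 2.* Let $\ell$ be the least of the lengths $1,2,4,\dots,\Lambda$ that is at least $\lambda$. Then $\ell\le\max(1,2\lambda)$, so by (5) the block with hash length $\ell$ has weight at least $5k$.

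Let $J$ be the least index such that the first $J$ arrays have total weight at least $5k$. This index is not random, and it occurs no later than the end of that block. The first $J$ hashes therefore all have length at least $\lambda$. Their weight is at most $5k+1$, since each array contributes at most $1$.

Lemma 2 now applies to every filter truncated to its first $J$ arrays. As in the proof of Theorem 1, with probability greater than $1-\delta$, all the truncated tests are correct and $I=\{x_1\}$. In each repetition, the group containing $x_1$ then reaches $4k$ by step $J$, and no other group does. Hence Algorithm 3 returns $\{x_1\}$.

The hash lengths of the blocks sum to less than $2\Lambda$. The running time is therefore always $O(BRkN^\gamma\Lambda+R\sqrt N)$, which is bounded by (7). ∎
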